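# MSP: A Majority Threshold for Squads Learning Against a Hidden Adaptive Opponent

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Independent learners do not observe their teammates' actions, while joint action learners do. We study what this observation is worth when a team of n ≥ 2 agents plays an unknown game against an opponent. The agents share the state and the reward, randomize independently, and never see the opponent's actions. The opponent sees the whole past. The team is partitioned into squads whose members observe each other, and regret is measured against the team-maxmin value. For two-action agents in repeated games, we determine the minimax regret over T steps for every partition, up to logarithmic factors and constants depending on n. It is $T^{(n+2)/(n+4)}$ if no squad is a strict majority, and $T^{(n+1)/(n+3)}$ otherwise. Thus any strict majority attains the exponent of full joint action learning, while smaller squads attain only that of independent learning. If all agents have the same larger number of actions, the exponent still improves exactly when there is a majority squad, although we only bracket the improved exponent. The upper bounds come from an algorithm called majority-squad pruning (MSP) and extend to finite episodic stochastic games.

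**INDEX TERMS** Multi-agent reinforcement learning, independent learner, joint action learner, team game, minimax regret.

## I. INTRODUCTION

Multi-agent reinforcement learning (MARL) distinguishes independent learners from joint action learners [2]. Liu, Zhang, and Wang [1] proposed the independent learner WRFMR, whose agents share only states and rewards. They identified optimality and learning speed as the two design goals, and proved local stability in a class of cooperative repeated games. Their last experiment, blood battlefield, sets such a team against an adapting enemy, which their analysis does not cover.

That experiment raises two questions. How much learning speed does a team lose when its members cannot see each other? How much observation recovers the loss?

We partition the team into *squads*, whose members observe each other's past actions. Singleton squads give independent learners, and a single squad gives joint action learners. An agent with $d_i+1$ actions has *weight* $d_i$, and $d$ is the total weight. A *majority squad* has weight greater than $d/2$. The agents randomize independently, and the opponent is hidden from them but sees the whole past. Regret is the shortfall from what the team could guarantee if it knew the game.

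This article makes three contributions.

1. If a majority squad exists, MSP has regret $\tilde O(T^{(d+1)/(d+3)})$. The other agents need no observations of teammates and receive no messages.
2. If no majority squad exists, the minimax regret is $\tilde\Theta(T^{(d+2)/(d+4)})$, whatever the sizes of the squads.
3. For two-action agents, the first bound is optimal up to logarithms, even when all teammates observe each other.

For two-action agents, therefore, the two classical kinds of learner represent the only two exponents that a partition can have. Table 1 gives an example.

**TABLE 1.** Minimax regret for four two-action agents, up to logarithms.

| Squad sizes | Regret |
|---|---|
| 1+1+1+1, 2+1+1, 2+2 | $T^{3/4}$ |
| 3+1, 4 | $T^{5/7}$ |

Section II discusses earlier work, and Section III defines the model. Section IV formulates and analyzes MSP. Section V proves the lower bounds and the threshold. Section VI concludes.

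## II. PREVIOUS WORK

Claus and Boutilier [2] compared the two kinds of learner in cooperative games. The team-maxmin value is due to von Stengel and Koller [3]. Recent work treats independently randomizing teams in known games [4] and the computation of Nash equilibria in adversarial team Markov games [5]. A Nash equilibrium can pay the team less than its maxmin value.

A single agent can secure the value of an unknown repeated game with regret $\tilde O(\sqrt T)$ [6]. For episodic games with a hidden opponent, Tian et al. [7] obtained the exponent $2/3$. Appel and Kosoy [8] and Liu et al. [9] obtained $1/2$ in their respective formulations.

These rates do not transfer to a team, which cannot play arbitrary mixtures of joint actions. Treating a grid of product strategies as arms, as in Lipschitz bandits [10], gives the exponent $(d+1)/(d+2)$. Both of our upper bounds improve on it. The square-root bounds for adversarial multiplayer bandits [11], [12] concern collision payoffs and oblivious adversaries. We know of no earlier result that locates a threshold in the amount of observation.

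Several of our tools are borrowed. The estimator and Lemma 1 follow Neu's analysis of implicit exploration [13]. Lemma 2 adapts the cone criterion for rectifiability [14] to several scales. The search over value vectors follows the balanced-point method of Chen, Li, and Yannakakis [15], with the tropical median of [16] as the balanced point. Lemma 5 and its iteration apply the hypercontractivity method for no-signaling boxes of Beigi and Gohari [17]. We prove the forms that we need.

## III. PRELIMINARIES

### A. STOCHASTIC GAMES

There are $n\ge2$ agents and $S$ states. Agent $i$ has actions $A_i=\{0,\dots,d_i\}$ with $d_i\ge1$, and $d=\sum_i d_i$. The opponent has an arbitrary finite action set.

In state $s_t$, the team's joint action $a_t$ and the opponent's action $b_t$ are chosen simultaneously. The reward $r_t\in[0,1]$ and the next state are drawn from an unknown law determined by $(s_t,a_t,b_t)$.

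A mixed action of agent $i$ is a point of
$$\Delta_i=\Big\{p_i\in[0,1]^{d_i}:\sum_u p_{iu}\le1\Big\},$$
where action 0 takes the remaining probability. For a set $G$ of agents, let $A_G=\prod_{i\in G}A_i$ and $\Delta_G=\prod_{i\in G}\Delta_i$. We omit the subscript for the whole team.

Taking expectations extends a function on $A_G$ to a polynomial in the mixed actions. This polynomial is *multi-affine*, meaning affine in each coordinate. We write $|\cdot|$ for the Euclidean norm. The positive constants $c$ and $C$ depend only on $d$ and may change between lines.

For $H\ge0$, let $g_H$ be the largest $g$ for which there are $h\in[0,H]^S$ and strategies $\pi_s\in\Delta$ with
$$\mathbb E[r+h(s')\mid s,\pi_s,b]\ge g+h(s)\qquad\text{for all }s,b. \tag{1}$$
We have $0\le g_H\le1$. The *regret* is $Tg_H-\sum_{t\le T}r_t$.

This definition covers episodes of $H$ steps from a fixed initial state, with the step number included in the state. Let $W$ be the team's maxmin value function, computed by backward induction over $\Delta$, and let $v$ be its initial value. At step $k$, put $h(s)=W(s)+(k-1)v/H$. Then (1) holds with $g=v/H$. A regret bound therefore also bounds the shortfall from $v$ per episode.

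### B. SQUADS

The agents are partitioned into known squads. A *learning rule* gives each agent's mixed action as a function of the observed states, the past rewards, and the past actions of its squad. It may depend on $T$, $S$, and $H$.

Given the past, the agents draw their actions independently, with joint strategy $p_t\in\Delta$. Independent private random memories would add nothing, by Kuhn's theorem [18]. The opponent may know the game, the rule, and the whole past, and hence $p_t$.

### C. REPEATED GAMES

A repeated game has one state. Its benchmark is the team-maxmin value
$$v=\max_{p\in\Delta}\min_b\mathbb E[r\mid p,b].$$
No team can guarantee more, because the opponent can best respond to $p_t$.

For given action sets and squads, $\mathcal R_T$ is the infimum over learning rules of the worst expected regret over repeated games and opponents.

## IV. MSP ALGORITHM FOR TEAMS WITH SQUADS

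### A. FORMULATION OF THE MSP ALGORITHM

The core of MSP is a *test* of whether the team can hold its loss to a level $\tau$. At each step all agents see a loss $\ell_t\in[0,1]$, which Section IV-C specifies. Let $f_t(a)$ be its mean given the past, the current state, $b_t$, and $a_t=a$.

The test has parameters $L\ge1$ and $\eta=4^{-J}$, where $J\ge1$ is an integer. It consists of a fixed number of *trials*. Number the steps of the current trial $1,\dots,\nu$ and put $U=\eta\nu+L/\eta$. The trial ends as soon as
$$\sum_{t\le\nu}(\ell_t-\tau)>KU. \tag{2}$$
The test *fails* when its last trial ends.

If $G$ is a single agent or the majority squad, its members can compute
$$\hat f_t^G(a)=\frac{\ell_t\,\mathbf 1[a_{G,t}=a]}{p_{G,t}(a)+\eta},\qquad a\in A_G. \tag{3}$$

A *cube* for a set $I$ of agents is a closed dyadic subcube of the unit cube that meets $\Delta_I$. Its lower corner lies in $\Delta_I$, and its intersection with $\Delta_I$ is a product of polytopes, one for each agent.

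The agents *adapt in the cube* as follows. Agent $i$ gives each vertex $y$ of its polytope a weight proportional to $\exp(-\eta\sum_{t'<t}\hat f_{t'}^i(y))$, and plays the weighted average of the vertices. The weights are reset in each trial.

If there is no majority squad, the test has one trial for each cube of side $\sqrt\eta$ in $[0,1]^d$. All agents adapt in that cube.

Now suppose that $M$ is a majority squad of weight $m$. Let $O$ be the set of other agents, of weight $m'=d-m\le m-1$. If $O$ is empty, it has one trivial cube at each level. For $0\le j\le J$, put
$$\sigma_j=2^{-j},\qquad \rho_j=\eta\,2^j,\qquad N_j=\big\lceil C_1\big(2^j(j+1)\big)^{m-1}\big\rceil .$$
The majority moves from coarse cubes to fine ones, while the other agents move from fine cubes to coarse ones. The product of the two side lengths stays equal to $\eta$.

To *probe* a cube of side $\sigma_j$, the majority plays its lower corner $p$ throughout a trial and computes $\hat F=\sum_t\hat f_t^M$. A point $z\in\mathbb R^m$ is *consistent* with the finished probe if
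$$\hat F(z)-\hat F(p)\le C_0U\big(|z-p|/\sigma_j-\Lambda\big). \tag{4}$$
The constants $C_0$, $C_1$, and $\Lambda$ depend only on $d$ and are fixed in the analysis. We set $K=C_0(\Lambda+1)$.

**Algorithm 1** The MSP test with a majority squad

1. Give each $O$-cube $Y$ of side $\rho_0$ the list $\mathcal L(Y)=\{[0,1]^m\}$.
2. For $j=0,\dots,J-1$:
   - For each $O$-cube $Y$ of side $\rho_j$, run $N_j$ trials in which $O$ adapts in $Y$. In these trials, $M$ probes the cubes of $\mathcal L(Y)$ in turn.
   - Keep a cube of $\mathcal L(Y)$ only if it contains a point consistent with all these probes for $Y$.
   - For each $O$-cube $Y'$ of side $\rho_{j+1}$, collect the cubes kept for the dyadic children of $Y'$. Their dyadic children that meet $\Delta_M$ form $\mathcal L(Y')$.
3. For each $O$-cube $Y$ of side $\rho_J$, run $N_J$ trials. In these trials, all agents adapt in $X\times Y$ for each $X\in\mathcal L(Y)$ in turn.

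Cubes are visited in a fixed order. If a list is exhausted early, $M$ plays any fixed action in the remaining trials and ignores their outcomes.

Every agent can evaluate (2). The agents in $O$ therefore follow the schedule by counting trials, without knowing the lists.

### B. ANALYSIS OF THE MSP ALGORITHM

Call a trial *accurate* if, at every length $\nu$ and for every $G$ and $a$ in (3),
$$\sum_t\hat f_t^G(a)\le\sum_t f_t(a,p_{-G,t})+\frac L\eta,
\qquad
\Big|\sum_t\big(\ell_t-f_t(p_t)\big)\Big|\le U. \tag{5}$$
The first inequality extends to all points of $\Delta_G$ by averaging.

**Lemma 1:** Given the past at its start, a trial is accurate with probability at least $1-Ce^{-L}$. An accurate trial satisfies
$$\sum_t\hat f_t^G(p_{G,t})\ge\sum_t\ell_t-CU. \tag{6}$$
If, in addition, the agents of $I$ adapt in a cube of side at most $\sqrt\eta$ that contains $y\in\Delta_I$, then
$$\sum_t\big(f_t(p_t)-f_t(y,p_{-I,t})\big)\le CU. \tag{7}$$

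*Proof:* If $p_{G,t}(a)>0$, the inequality $x/(1+x)\le\ln(1+x)$ gives
$$e^{\eta\hat f_t^G(a)}\le1+\eta\,\ell_t\,\mathbf 1[a_{G,t}=a]/p_{G,t}(a).$$
Otherwise the estimate is zero. Hence $\exp\big(\eta\sum_t(\hat f_t^G(a)-f_t(a,p_{-G,t}))\big)$ is a supermartingale. By Hoeffding's lemma, so are $\exp\big(\pm\eta\sum_t(\ell_t-f_t(p_t))-\eta^2\nu/8\big)$. Ville's maximal inequality and a union bound give (5).

Put $w_t^G=\sum_a\hat f_t^G(a)$. By (5), $\eta\sum_tw_t^G\le C(\eta\nu+L)\le CU$. The identity $\hat f_t^G(p_{G,t})=\ell_t-\eta w_t^G$ now gives (6).

The polytope of an adapting agent $i$ has at most $C$ vertices. The weighted mean of $(\hat f_t^i)^2$ over these vertices is at most $w_t^i$. The standard exponential-weights inequality for nonnegative losses therefore gives
$$\sum_t\hat f_t^i(p_{i,t})\le\sum_t\hat f_t^i(y_i)+\frac C\eta+\frac\eta2\sum_tw_t^i.$$
With (5) and (6), this yields $\sum_t\big(f_t(p_t)-f_t(y_i,p_{-i,t})\big)\le CU$.

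Finally, $f_t$ is affine in each agent's strategy, and its second derivatives are bounded by $C$. Taylor's formula gives
$$f_t(p_t)-f_t(y,p_{-I,t})\le\sum_{i\in I}\big(f_t(p_t)-f_t(y_i,p_{-i,t})\big)+C\eta.$$
Summing over $t$ proves (7). ∎

The next lemma is the source of the improvement. It shows that pruning removes one full dimension, whatever the opponent does.

**Lemma 2:** There are constants $\Lambda$ and $C$, depending only on $m$, with the following property. Let $\mathcal X$ be a set of unit lattice cubes in $[0,2^j]^m$. For each $X\in\mathcal X$, let $p_X\in X$ and let $P_X$ be multi-affine with $P_X(0)=0$. Put
$$Z=\{z:\ P_X(z-p_X)\le|z-p_X|-\Lambda\ \text{ for all }X\in\mathcal X\}.$$
Then at most $C\big(2^j(j+1)\big)^{m-1}$ cubes of $\mathcal X$ meet $Z$.

*Proof:* **Step 1: positive directions.** For a homogeneous multi-affine polynomial $P$ of positive degree, let $\|P\|$ be the maximum of $|P|$ on the unit sphere. Every monomial of $P$ is odd in some variable, so $P$ has mean zero on the sphere. If $P\ne0$, it is therefore positive somewhere on the sphere.

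By compactness, there are $c_0\in(0,1)$ and a finite set $\mathcal E$ of unit vectors such that every such $P$ has some $e\in\mathcal E$ with
$$P(u)\ge2c_0\|P\|\qquad\text{whenever }|u|=1,\ |u-e|\le c_0. \tag{8}$$

**Step 2: empty cones.** For each $X$ meeting $Z$, choose $z_X\in X\cap Z$. Split $P_X$ into homogeneous parts of degrees $1,\dots,m$. Let $a_1,\dots,a_m$ be their norms, and let $e_1,\dots,e_m$ be their directions from (8).

We have $|z_X-p_X|\le\sqrt m$ and $P_X(z_X-p_X)\le\sqrt m-\Lambda$. Fix $\Lambda$ so large that this forces $\max_k a_k\ge1/c_0$.

The index maximizing $a_ks^k$ is nondecreasing in $s$. So there are numbers
$$1=s_0\le s_1\le\dots\le s_m=\sqrt m\,2^j$$
such that $k$ is a maximizing index on $[s_{k-1},s_k]$ whenever $s_{k-1}<s_k$.

Put $b=m/c_0$, and suppose that
$$bs_{k-1}\le|x|\le s_k/b,\qquad \big|x/|x|-e_k\big|\le c_0. \tag{9}$$
Then $a_{k'}|x|^{k'}\le a_k|x|^k/b$ for every $k'\ne k$. Also $a_k|x|^k\ge|x|/c_0$, because $|x|\ge1$ and $k$ is maximizing. Hence
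$$P_X(x)\ge(2c_0-m/b)\,a_k|x|^k\ge|x|.$$
Thus (9) implies $p_X+x\notin Z$.

**Step 3: types.** Round each $s_k$ down to a power of two, $t_k$. The *type* of $X$ is $(t_1,\dots,t_{m-1},e_1,\dots,e_m)$. There are at most $C(j+1)^{m-1}$ types. Fix one of them.

Suppose that two points $z_X,z_{X'}$ of this type lie in a tube parallel to $e_k$ whose cross-section has diameter at most $t_{k-1}$. We claim that, for a sufficiently large constant $b'$, they cannot satisfy
$$b't_{k-1}\le|z_{X'}-z_X|\le t_k/b'. \tag{10}$$
If they did, the direction of $z_{X'}-z_X$ would be within $2/b'$ of $e_k$, after exchanging $X$ and $X'$ if necessary. The vector $x=z_{X'}-p_X$ differs from $z_{X'}-z_X$ by at most $\sqrt m$. Since $t_{k-1}\ge1$, it would satisfy (9). This contradicts $z_{X'}\in Z$.

**Step 4: counting.** Take any set of points of the fixed type with diameter at most $t_k$. Cover it by $C(t_k/t_{k-1})^{m-1}$ tubes as in Step 3. Split the part in each tube into $C$ pieces of diameter at most $t_k/b'$.

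Since (10) is impossible, each piece has diameter less than $b't_{k-1}$. It can therefore be split into $C$ pieces of diameter at most $t_{k-1}$.

The whole type splits into $C$ sets of diameter at most $t_m$. Apply the preceding subdivision for $k=m,\dots,1$. The ratios telescope, leaving at most $Ct_m^{m-1}$ sets of diameter at most 1. Each such set meets at most $C$ lattice cubes. Summing over the types finishes the proof. ∎

Put $\kappa=(d-1)/2$ if there is a majority squad, and $\kappa=d/2$ otherwise.

**Theorem 1:** The test has $N\le CJ^d\eta^{-\kappa}$ trials. If all its trials are accurate and some $\theta\in\Delta$ satisfies $f_t(\theta)\le\tau$ at every step, then the test does not fail.

*Proof:* Without a majority squad, the count is immediate. With one, rescale by $1/\sigma_j$ and apply Lemma 2 to the polynomials
$$P(x)=\frac{\hat F(p+\sigma_jx)-\hat F(p)}{C_0U}.$$
At most $C(2^j(j+1))^{m-1}$ cubes are kept for each $Y$. Forming the next lists multiplies this count by at most $2^{m'}2^m$. For a suitable $C_1$, every list at level $j$ thus has at most $N_j$ members. The number of trials is at most
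$$\sum_{j=0}^J\rho_j^{-m'}N_j\le CJ^{m-1}\eta^{-m'}\sum_{j=0}^J2^{j(m-1-m')}\le CJ^m\eta^{-(d-1)/2}. \tag{11}$$
The last inequality uses the majority assumption $m-1-m'\ge0$.

Next consider a trial in which all agents adapt in a cube of side $\sqrt\eta$ containing $\theta$. By (5) and (7),
$$\sum_t(\ell_t-\tau)\le CU. \tag{12}$$
This trial never ends if $C_0$ is large enough. It remains to show that Algorithm 1 cannot fail without reaching such a trial.

Consider a finished probe at level $j$ with $\theta_O\in Y$. Let $p$ be the majority's strategy, and let $o_t$ be the strategy of $O$. The bound on second derivatives gives
$$f_t(\theta_M,o_t)\le f_t(\theta)+\big[f_t(p,o_t)-f_t(p,\theta_O)\big]+C\rho_j|\theta_M-p|.$$
By (7), the brackets sum to at most $CU$. Moreover, $\rho_j\nu=\eta\nu/\sigma_j\le U/\sigma_j$. Hence (5) gives
$$\hat F(\theta_M)\le\tau\nu+CU+CU|\theta_M-p|/\sigma_j.$$
On the other hand, (2) and (6) give $\hat F(p)\ge\tau\nu+(K-C)U$.

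None of these constants $C$ depends on $K$. We can therefore fix $C_0$, at least as large as the constant in (12), so that
$$\hat F(\theta_M)-\hat F(p)\le U\big(C_0|\theta_M-p|/\sigma_j+C_0-K\big).$$
Since $K=C_0(\Lambda+1)$, this is (4) at $z=\theta_M$.

Choose nested cubes $Y_0\subseteq\dots\subseteq Y_J$ containing $\theta_O$, one at each level. A listed cube containing $\theta_M$ is never pruned for any $Y_j$. By induction, $\mathcal L(Y_J)$ contains such a cube, which gives the required trial. ∎

### C. MSP ALGORITHM FOR STOCHASTIC GAMES

The team knows neither $g_H$ nor $h$. MSP searches for both, using only information that all agents share.

**Lemma 3:** For every finite nonempty $\mathcal Z\subset[0,H]^S$, there is $V\in[0,H]^S$ such that, for every state $s$, the set
$$\mathcal Z_s=\{z\in\mathcal Z:\ s\text{ maximizes }z-V\}$$
has at least $|\mathcal Z|/S$ elements.

*Proof:* Consider the function
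$$V\mapsto\frac1{|\mathcal Z|}\sum_{z\in\mathcal Z}\max_s\big(z(s)-V(s)\big)+\frac1S\sum_sV(s).$$
It is convex, piecewise linear, bounded below, and unchanged by adding a constant to $V$. Choose a minimizer with $\min_sV(s)=0$.

Lowering $V(s)$ changes the function at the rate $|\mathcal Z_s|/|\mathcal Z|-1/S$, which must be nonnegative. Finally, if $z\in\mathcal Z_s$ and $V(s')=0$, then $V(s)\le z(s)-z(s')\le H$. ∎

Put $R=H+1$. The constant $B$ below is specified in (13).

**Algorithm 2** MSP for stochastic games

A *search* with target $g\le1$ proceeds as follows.

1. Let $\mathcal Z$ be the set of vectors in $[0,H]^S$ whose entries are multiples of $R\eta$.
2. Choose $V$ from Lemma 3 by a fixed rule. At each state $s$, start a new test that runs on the visits to $s$, with
$$\ell_t=1-\frac{r_t+V(s_{t+1})}{R},\qquad \tau_s=1+\eta-\frac{g+V(s)}R.$$
3. When the test at some state $s$ fails, remove $\mathcal Z_s$ from $\mathcal Z$. If $\mathcal Z$ is empty, the search fails. Otherwise return to step 2.

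MSP starts with $u=1$. Epoch $k$ consists of the times $2^k\le t<2^{k+1}$. It begins a new search with $g=u-B/2^k$. Whenever a search fails, MSP sets $u=g$ and begins another search by the same formula.

**Theorem 2:** For every partition into squads and every $\delta\in(0,1)$, the parameters of MSP can be chosen so that the following holds. In every game with $S$ states and against every opponent, with probability at least $1-\delta$,
$$Tg_H-\sum_{t\le T}r_t\le C(H+1)S^3\,\ln^{d+3}(2T/\delta)\;T^{(\kappa+1)/(\kappa+2)}.$$
The exponent is $(d+1)/(d+3)$ with a majority squad and $(d+2)/(d+4)$ without one.

*Proof:* Take $L=\ln(CT/\delta)$ and the least $J\ge1$ with $\eta\le T^{-1/(\kappa+2)}$. At most $T$ trials take a step. By Lemma 1, all of them are accurate with probability at least $1-\delta$. Assume this event.

**Step 1: a search with $g\le g_H$ does not fail.** Take $h$ and $\pi$ from (1), and round $h$ down to a candidate $z^*$. If $z^*\in\mathcal Z_s$, then for every $s'$,
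$$V(s')-V(s)\ge z^*(s')-z^*(s)\ge h(s')-h(s)-R\eta.$$
By (1), $f_t(\pi_s)\le\tau_s$ at every visit to $s$. Theorem 1 shows that this test does not fail. So $z^*$ is never removed, and $u\ge g_H$ at all times.

**Step 2: the cost of a search.** Since $\tau_s\ge0$, the stopping rule (2) gives $\sum_t(\ell_t-\tau_s)\le KU+1$ in every trial, finished or not. We also have
$$g-r_t=R(\ell_t-\tau_{s_t}+\eta)+V(s_{t+1})-V(s_t).$$
While $V$ is fixed, the last two terms telescope, and at most $SN$ trials occur. By Lemma 3, a search uses at most $1+S^2\ln(1+1/\eta)$ vectors $V$. A search lasting $\nu$ steps therefore satisfies
$$\sum_t(g-r_t)\le CR\eta\nu+B,\qquad B=CRS^3L^2N/\eta. \tag{13}$$

**Step 3: the total cost.** Track $\Phi(t)=tu-\sum_{t'\le t}r_{t'}$. A search of length $\nu$ in epoch $k$ raises $\Phi$ by at most $\nu B/2^k+CR\eta\nu+B$.

If the search fails at time $t$, the update of $u$ lowers $\Phi$ by $tB/2^k\ge B$. At most one search per epoch does not fail. Hence
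$$Tg_H-\sum_tr_t\le\Phi(T)\le CR\eta T+2B(1+\log_2T).$$
Substituting $\eta$ and the bound on $N$ from Theorem 1 proves the claim. ∎

## V. LOWER BOUNDS FROM TWO ADVERSARIAL TASKS

Both tasks use the same repeated games. For $\theta\in\Delta$ and $1\le u\le d_i$, put $\psi_{iu}(a)=\mathbf 1[a_i=u]-\theta_{iu}$. The game $\Gamma_\theta$ has rewards in $\{0,1\}$. The opponent has one action for each of the mean reward functions
$$1,\qquad \tfrac12\pm\tfrac12\psi_{iu},\qquad \tfrac12\pm\tfrac12\psi_{iu}\psi_{jv}\quad(i\ne j).$$
The strategy $\theta$ secures $1/2$, and the opponent can make the mean reward identically $1/2$. The value is therefore $1/2$.

By mixing, the opponent can produce any mean reward function
$$\tfrac12+\beta_0+\sum\beta_{iu}\psi_{iu}+\sum\beta_{iujv}\psi_{iu}\psi_{jv}
\quad\text{with }\beta_0\ge0,\ \ \sum|\beta|\le\tfrac12. \tag{14}$$
At a step where the team plays $p$, we also write $\phi_{iu}(a)=\mathbf 1[a_i=u]-p_{iu}$.

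Each opponent below classifies a step as *near* or *far* on the basis of the past. The expected reward is $1/2$ at near steps and $1/2-\varepsilon$ at far steps. Let $P$ be the resulting law of the team's actions and rewards. Let $Q$ be the law obtained by also lowering every mean reward by $\varepsilon$ at near steps. Let $T_{\rm near}$ count the near steps.

**Lemma 4:** Suppose that $\varepsilon\le1/8$ and that, under $P$, all mean rewards at near steps lie in $[1/4,3/4]$. If $\mathbb E_QT_{\rm near}\le\min\{T/4,\,1/(50\varepsilon^2)\}$, then the expected regret under $P$ is at least $\varepsilon T/2$.

*Proof:* The chain rule gives $\mathrm{KL}(Q\|P)\le6\varepsilon^2\,\mathbb E_QT_{\rm near}\le1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. Hence $\mathbb E_PT_{\rm near}\le T/2$. ∎

### A. TASK 1: HIDING THE LOSS BETWEEN SQUADS

The first opponent makes the reward depend on a product of actions from two different squads. No squad can detect this dependence on its own. The next lemma limits the correlation that the dependence creates between squads.

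**Lemma 5:** Let $\xi$ and $\xi'$ be independent random variables with finite ranges. Let $\phi(\xi)$ and $\phi'(\xi')$ be indicators minus their means. If $0<\lambda<1$ and $|\gamma|\le4\lambda$, then all nonnegative functions $F(\xi)$ and $F'(\xi')$ satisfy
$$\mathbb E\big[(FF')^{1-\lambda}(1+\gamma\phi\phi')\big]\le(\mathbb EF\;\mathbb EF')^{1-\lambda}.$$

*Proof:* We may assume that $f=F^{1-\lambda}$ and $f'=(F')^{1-\lambda}$ both have mean 1. Put $x=\mathbb E[f\phi]$ and $y=\mathbb E[f'\phi']$. The left side equals $1+\gamma xy$. The inequalities of Jensen and Pinsker give
$$(1-\lambda)\ln\mathbb EF=(1-\lambda)\ln\mathbb E\big[f\cdot f^{\lambda/(1-\lambda)}\big]\ge\lambda\,\mathbb E[f\ln f]\ge2\lambda x^2.$$
The same bound holds for $F'$. The right side is thus at least $e^{2\lambda(x^2+y^2)}\ge1+4\lambda|xy|$. ∎

**Theorem 3:** If there is no majority squad, then $\mathcal R_T\ge c\,T^{(d+2)/(d+4)}/\ln^3T$ for all sufficiently large $T$.

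*Proof:* Fix a learning rule, and put
$$I=\Big\lceil\tfrac2{d+4}\log_2(T\ln^dT)\Big\rceil,\qquad \zeta=2^{-I},\qquad\lambda=\frac1{6I},\qquad\varepsilon=\lambda\zeta.$$

**Step 1: the opponent.** For a squad $G$, let $m_G$ be its weight and let $x_G=\|p_{G,t}-\theta_G\|_\infty$. A step is near if $x_Gx_{G'}<\zeta$ for all distinct squads $G,G'$. At a near step, the opponent makes the mean reward identically $1/2$.

At a far step, it selects by a fixed rule two coordinates, from different squads, for which $x=\theta_{iu}-p_{iu}$ and $y=\theta_{jv}-p_{jv}$ satisfy $|xy|\ge\zeta$. With $\gamma=\varepsilon/(xy)$, it produces the mean reward
$$\tfrac12-\varepsilon+\gamma\phi_{iu}\phi_{jv}
=\tfrac12+\gamma\big(\psi_{iu}\psi_{jv}+y\psi_{iu}+x\psi_{jv}\big). \tag{15}$$
This is allowed by (14), since $|\gamma|\le\lambda\le1/6$. Its expectation under $p$ is $1/2-\varepsilon$.

**Step 2: the squads remain almost independent.** Under $Q$, the conditional law of $(r_t,a_t)$ factors into two parts. The first is the Bernoulli law of mean $1/2-\varepsilon$ for $r_t$. The second is a probability kernel
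$$p_t(a)\big(1+\gamma_t\phi_{iu}(a)\phi_{jv}(a)\big),\qquad|\gamma_t|\le4\lambda, \tag{16}$$
where $\gamma_t$ depends on the past and on $r_t$, and vanishes at near steps. The reward sequence $\mathbf r$ is therefore i.i.d., with a law that does not depend on $\theta$. Given all of $\mathbf r$, the actions evolve by the kernels (16).

Fix $\mathbf r$. For each squad $G$, let $E_G$ be an event determined by that squad's actions. Consider the squad running its rule in isolation while being fed $\mathbf r$. Let $F_{G,t}$ be the probability of $E_G$ in that experiment, given the squad's first $t$ joint actions.

Averaging $F_{G,t}$ over $a_{G,t}\sim p_{G,t}$ gives $F_{G,t-1}$. Apply Lemma 5 to the two squads in (16), and Jensen's inequality to the others. It follows that $\prod_GF_{G,t}^{1-\lambda}$ is a supermartingale under $Q(\cdot\mid\mathbf r)$. Thus
$$Q\Big(\bigcap_GE_G\;\Big|\;\mathbf r\Big)\le\prod_GF_{G,0}^{1-\lambda}. \tag{17}$$

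**Step 3: near steps are rare.** Fix a time. Let $k_G$ be the largest integer in $[0,I]$ with $x_G\le2^{-k_G}$. At a near step, $k_G+k_{G'}\ge I-1$ for all distinct squads. This implies
$$\sum_Gm_Gk_G\ge(I-1)d/2. \tag{18}$$
Indeed, (18) is clear if every $k_G\ge(I-1)/2$. Otherwise one squad falls short of $(I-1)/2$, and every other squad exceeds it by at least the same amount. The other squads carry at least half of the weight, so (18) follows.

Fix integers $(k_G)$ satisfying (18), and apply (17) to $E_G=\{x_G\le2^{-k_G}\}$. Draw $\theta$ uniformly from $\Delta$. Then $F_{G,0}$ depends on $\theta$ only through $\theta_G$, and its average is at most $C2^{-m_Gk_G}$.

The components $\theta_G$ are independent. By Jensen's inequality, the right side of (17) averages to at most
$$C\,2^{-(1-\lambda)(I-1)d/2}\le C\zeta^{d/2}.$$
There are at most $(I+1)^d$ choices of $(k_G)$. Summing over these choices and over time, we find a $\theta$ with
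$$\mathbb E_QT_{\rm near}\le CTI^d\zeta^{d/2}\le C\zeta^{-2}=C\lambda^2/\varepsilon^2.$$
Here $\zeta^{-2}=o(T)$ and $\lambda\to0$, so Lemma 4 applies for large $T$. The regret is at least $\lambda\zeta T/2$, which gives the stated bound. ∎

Under (15), every action of an agent yields the maximal reward with the same probability $1/2-\varepsilon$. At far steps, the quantity that WRFMR estimates therefore does not distinguish between actions.

### B. TASK 2: HIDING THE LOSS FROM THE WHOLE TEAM

**Theorem 4:** Let $D=d-\max_id_i$. For every partition into squads, including a single squad, $\mathcal R_T\ge c\,T^{(D+2)/(D+4)}$ for all sufficiently large $T$.

*Proof:* Fix a learning rule and an interior point $\theta^0$ of $\Delta$. For each $u=1,\dots,\max_id_i$, sums over agents below include only those with $d_i\ge u$. Let $\Theta$ be the $D$-dimensional slice of $\Delta$ on which $\sum_i(\theta_{iu}-\theta^0_{iu})=0$ for every $u$.

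For $p\in\Delta$, put $\omega_u=\sum_i(\theta^0_{iu}-p_{iu})$ and
$$q_p=\sum_u\Big(\omega_u\sum_i\phi_{iu}-2\sum_{i<j}\phi_{iu}\phi_{ju}\Big).$$
This function does not depend on $\theta$. For $\theta\in\Theta$, the numbers $\theta_{iu}-p_{iu}$ sum over $i$ to $\omega_u$. Therefore
$$q_p(p)=0,\qquad q_p(\theta)=|\theta-p|^2. \tag{19}$$

Fix a small constant $\gamma>0$. Call a step near if $\gamma|\theta-p_t|^2<\varepsilon$. The opponent produces the mean reward $\frac12+\gamma q_{p_t}$ at near steps and $\frac12+\gamma q_{p_t}-\varepsilon$ at far steps.

Write either function in the form (14). By (19), $0\le\beta_0\le\gamma d$, and the other coefficients are at most $C\gamma$ in absolute value. For small enough $\gamma$, both functions are allowed and take values in $[1/4,3/4]$.

Under $Q$, the mean reward is always $\frac12+\gamma q_{p_t}-\varepsilon$, so $Q$ does not depend on $\theta$. Averaging over a uniform $\theta\in\Theta$ gives a $\theta$ with $\mathbb E_QT_{\rm near}\le CT\varepsilon^{D/2}$.

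Since $D\ge1$, Lemma 4 applies for large $T$ with $\varepsilon=cT^{-2/(D+4)}$ and $c$ small enough. ∎

### C. THE MAJORITY THRESHOLD

**Theorem 5:** Fix $n\ge2$ agents, their action sets, and a partition into squads. The minimax regret in repeated games satisfies the following, with constants depending on $d$.

1. Without a majority squad, $\mathcal R_T=\tilde\Theta(T^{(d+2)/(d+4)})$.
2. With a majority squad, $\mathcal R_T=\tilde O(T^{(d+1)/(d+3)})$ and $\mathcal R_T=\Omega(T^{(D+2)/(D+4)})$.
3. With a majority squad and two actions per agent, $\mathcal R_T=\tilde\Theta(T^{(n+1)/(n+3)})$.

In particular, suppose that all agents have the same number of actions. Then a partition improves on independent learning by a power of $T$ if and only if one squad contains more than half of the agents.

*Proof:* The upper bounds follow from Theorem 2 with $S=1$, $H=0$, and $\delta=1/T$. The lower bounds are Theorems 3 and 4. With two actions per agent, $d=n$ and $D=n-1$, so the exponents in part 2 coincide. With equal action counts, a majority by weight is a majority by number. ∎

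## VI. CONCLUSION

Against a hidden opponent who sees the past, the worst-case value of observing teammates has a threshold at one half. Without a majority squad, the opponent can conceal the team's loss in interactions between squads. A majority squad can remove one dimension from the search while the remaining agents follow a fixed schedule. For two-action agents, even full observation cannot improve the exponent further.

The results have two limitations. When some agent has more than two actions, the bounds in part 2 of Theorem 5 do not match, and the exact exponent remains open. In addition, MSP is designed to establish rates: its constants may grow quickly with $d$, and its search over value vectors is not computationally efficient in $S$.

## REFERENCES

[1] H. Liu, Z. Zhang, and D. Wang, "WRFMR: A multi-agent reinforcement learning method for cooperative tasks," *IEEE Access*, vol. 8, 2020, doi: 10.1109/ACCESS.2020.3040985.

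[2] C. Claus and C. Boutilier, "The dynamics of reinforcement learning in cooperative multiagent systems," in *Proc. AAAI*, 1998, pp. 746–752.

[3] B. von Stengel and D. Koller, "Team-maxmin equilibria," *Games Econ. Behav.*, vol. 21, pp. 309–321, 1997.

[4] L. Brice, T. A. Henzinger, A. Montaseri, A. Shafiee, and K. S. Thejaswini, "Randomise alone, reach as a team," arXiv:2603.07094, 2026.

[5] F. Kalogiannis et al., "Efficiently computing Nash equilibria in adversarial team Markov games," in *Proc. ICLR*, 2023.

[6] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, no. 1, pp. 48–77, 2002.

[7] Y. Tian, Y. Wang, T. Yu, and S. Sra, "Online learning in unknown Markov games," in *Proc. ICML*, 2021.

[8] A. Appel and V. Kosoy, "Regret bounds for robust online decision making," arXiv:2504.06820, 2025.

[9] J. Liu, H. Luo, L. J. Ratliff, and Z. Zhang, "Near-optimal √K-regret for online learning in uninformed Markov games," arXiv:2611.01649, 2026.

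[10] R. Kleinberg, A. Slivkins, and E. Upfal, "Multi-armed bandits in metric spaces," in *Proc. STOC*, 2008.

[11] S. Bubeck, Y. Li, Y. Peres, and M. Sellke, "Non-stochastic multi-player multi-armed bandits: Optimal rate with collision information, sublinear without," arXiv:1904.12233, 2019.

[12] C. Gan, "Square-root regret for adversarial multiplayer bandits without collision information or shared randomness," arXiv:2610.05688, 2026.

[13] G. Neu, "Explore no more: Improved high-probability regret bounds for non-stochastic bandits," in *Proc. NIPS*, 2015.

[14] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge Univ. Press, 1995, ch. 15.

[15] X. Chen, Y. Li, and M. Yannakakis, "Computing a fixed point of contraction maps in polynomial queries," arXiv:2403.19911, 2024.

[16] A. Comăneci and M. Joswig, "Tropical medians by transportation," *Math. Program.*, vol. 205, 2024.

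[17] S. Beigi and A. Gohari, "Monotone measures for non-local correlations," arXiv:1409.3665, 2014.

[18] H. W. Kuhn, "Extensive games and the problem of information," in *Contributions to the Theory of Games II*. Princeton Univ. Press, 1953, pp. 193–216.
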